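# The Sample Complexity of Entanglement Allocation on Arbitrary Graphs

Claude

*Autonomous unpublished manuscript*

## Abstract

Can the request cost of an entanglement allocation be read from the query graph? At entanglement depth $k$, let $\nu$ be the largest number of connected $(k+1)$-vertex sets that are disjoint and have no edges between them. For every bipartite graph and fixed $k$, we prove that the minimax excess error after $m$ requests has order $\min\{1,\sqrt{\nu/m}\}$, whatever the memory size or query weight. The reason is that maximal allocations have VC dimension $O(k\nu\log(k+1))$, and this bound is tight. On general graphs, non-stabilizer encodings change the exponent. The worst-case excess becomes $(\nu/m)^{1/3}$, up to one logarithm of the memory size and request count. Some dependence on memory size is then unavoidable: for every $m$, there is a graph with $\nu=1$ on which $m$ requests leave constant excess.

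## 1 Introduction

Roll (2026) studies a quantum memory that stores one bit and must choose its entangled groups before a parity request arrives. That work determines how many past requests the choice needs on paths, on bounded-degree bipartite graphs at fixed depth, and on loosely connected bicliques. Each family has its own argument. We ask whether one graph parameter explains them all, and whether it still works when the optimal encodings are not stabilizer states.

Take a hub with $L$ paths attached to it, and allow entangled pairs. A connected triple of queries cannot be answered perfectly. If each attached path has two vertices, every connected triple contains the hub, so there are no two separate obstructions. If each has three vertices, there are $L$. Neither family has bounded degree or the biclique structure. Our results show that small excess error $\epsilon$ takes order $\epsilon^{-2}$ requests on the first and $L\epsilon^{-2}$ on the second.

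Separate obstructions force separate decisions, which is how Roll obtains lower bounds on sparse graphs. The difficulty is the converse. A graph with few separate obstructions can have very many overlapping ones. We prove that on bipartite graphs the overlaps cost only a factor depending on the depth (Theorems 1 and 2).

On other graphs, an encoder can answer many mutually conflicting queries weakly. Learning where to use such an encoding takes order $\epsilon^{-3}$ requests in the worst case, up to logarithms (Theorem 3). The obstruction count alone then gives no bound independent of memory size (Theorem 4).

## 2 The memory and its obstructions

We use Roll's model with sharp reports. A graph $\Gamma$ on a set $V$ of $d$ qubits defines the queries $K_i=X_i\prod_{j\sim i}Z_j$. The codewords $\tau_0,\tau_1$ lie in $\mathcal S_k$, the convex hull of states that are product across a partition into blocks of size at most $k$. Their contrasts and risk are

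$$
c_i=\tfrac12\bigl|\operatorname{Tr}K_i(\tau_0-\tau_1)\bigr|,\qquad R_\pi=\tfrac12-\tfrac D2\,\pi\cdot c .
$$

Here $\pi$ is the request distribution and $D\in(0,1]$ is the reliability of the stored bit. We call $\pi\cdot c$ the *score* and write $\mathcal C$ for the set of attainable contrast vectors.

A possibly randomized learner knows $\Gamma$, sees $m\ge1$ independent requests, and returns $\widehat c\in\mathcal C$. The minimax excess is

$$
\mathfrak M_m(\Gamma,k)=\frac D2\inf_{\widehat c}\sup_\pi\Bigl(\max_{c\in\mathcal C}\pi\cdot c-\mathbb E\,\pi\cdot\widehat c\Bigr).
$$

An *obstruction* is a connected set of $k+1$ vertices. A vertex set is *feasible* if it contains no obstruction, that is, if its components have at most $k$ vertices. Two sets are *separated* if they are disjoint and no edge joins them. Define

$$
\nu_k(\Gamma)=\text{the largest number of pairwise separated obstructions}.
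$$

Thus $\nu_1$ is the induced matching number, and $\nu_k\le\nu_1$. If $\nu_k=0$, all queries can be answered perfectly and the excess is zero. We assume $\nu_k\ge1$ and often write $\nu$ for it.

For bipartite $\Gamma$, the region $\mathcal C$ is the convex hull of the indicators of feasible sets (Roll, 2026, Theorem 1 and Section 3.1). For other graphs it can be larger.

Logarithms are natural, and $C$ denotes a universal constant that may change between occurrences. We write $N(S)$ for the vertices with a neighbor in $S$, and $N[S]=S\cup N(S)$.

## 3 How many allocations must a learner distinguish?

Let $\mathcal M_k$ be the family of inclusion-maximal feasible sets.

**Theorem 1 (Obstructions control maximal allocations).**

1. Every graph satisfies $|\mathcal M_k|\le(d+1)^{2k\nu_k}$.
2. Every bipartite graph satisfies
$$
\operatorname{VC}(\mathcal M_k)\le C\min\{k\nu_k\log(k+1),\ \nu_1+k\nu_k\}.
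$$
3. For all $k\ge3$ and $\nu\ge1$, some bipartite graph has $\nu_k=\nu$ and $\operatorname{VC}(\mathcal M_k)\ge k\nu\log(k+1)/C$.

The second part rests on a domination lemma. In a maximal allocation, fewer than $2k\nu$ selected vertices are together adjacent to every omitted vertex of a given color. One application describes each trace on a shattered set by a few vertices. A second application confines those vertices to a small pool, which removes the dependence on $d$. Appendix B gives the proofs.

## 4 Learning on every bipartite graph

**Theorem 2 (The bipartite law).** Put $n_k=k\nu_k\log(k+1)$. For every bipartite graph and all $k,m\ge1$,

$$
\frac D{46k}\min\Bigl\{1,\sqrt{\frac{n_k}m}\Bigr\}\ \le\ \mathfrak M_m(\Gamma,k)\ \le\ CD\min\Bigl\{1,\sqrt{\frac{n_k}m}\Bigr\}.
$$

In particular, $\mathfrak M_m(\Gamma,k)=\Theta_k\bigl(D\min\{1,\sqrt{\nu_k/m}\}\bigr)$. The upper bound also holds with $\nu_1+k\nu_k$ in place of $n_k$. The lower bound holds on every graph.

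The learner maximizes empirical weight over $\mathcal M_k$ (Appendix C). The proof of Theorem 1 lists this family in time $d^{O(k\nu)}$, so bounded $k\nu$ makes learning efficient in computation as well as data.

When $k$ grows, both ends of the range are essentially attained. Roll's path law matches the lower bound, and the law for disjoint bicliques matches the upper bound up to $\sqrt{\log(k+1)}$.

Two consequences follow. First, depth can raise the learning cost only by a limited amount. Since $\nu_k\le\nu_1$, every bipartite graph satisfies

$$
\mathfrak M_m(\Gamma,k)\le C\sqrt k\,\mathfrak M_m(\Gamma,1),
$$

and bicliques show that $\sqrt k$ is the right factor.

Second, the theorem settles depth one for every independent commuting CSS family. By Roll's region theorem, its contrast region is the stable-set polytope of its bipartite single-qubit conflict graph. The induced matching number of that graph determines the rate.

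## 5 What changes without bipartiteness?

On a clique of $N$ queries, a stabilizer product state supports at most one query. A product state tilted slightly from $|0\rangle^{\otimes N}$ gives all of them contrast of order $N^{-1/2}$. A gain of size $\epsilon$ can therefore depend on $\epsilon^{-2}$ separate choices of which qubits to tilt, although $\nu_1=1$.

**Theorem 3 (The cube-root law).** For every graph and all $k,m\ge1$,

$$
\mathfrak M_m(\Gamma,k)\le CD\Bigl(\frac{k^4\nu_k}m\Bigr)^{1/3}\log(dm).
$$

Conversely, for all $k,\nu\ge1$ and $m\ge k\nu$, some graph with $\nu_k=\nu$ and $d\le Ckm$ has

$$
\mathfrak M_m(\Gamma,k)\ge\frac D{800}\Bigl(\frac{k\nu}m\Bigr)^{1/3}.
$$

The upper bound needs no exact description of $\mathcal C$. We show that each pure block-product encoding is, up to error $2\epsilon$ on every query, no better than a mixed encoding with a short description (Appendix D). The lower bound uses cliques with attached leaves (Appendix E). These graphs grow with $m$, as they must, since every graph also obeys an $O(D\sqrt{d/m})$ bound.

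The slower rate comes from non-stabilizer states. A product of stabilizer blocks has contrasts in $\{0,1\}$, with feasible support by Eq. (2) below. Theorem 1 and Hoeffding's inequality therefore give excess $O(D\sqrt{k\nu\log d/m})$ against the best mixture of such states, on every graph.

The upper bound in Theorem 3 depends on memory size. This dependence cannot be removed, even by accepting a slower rate.

**Theorem 4 (No size-free law on general graphs).** For all $k,m\ge1$, some finite graph has $\nu_1=\nu_k=1$ and $\mathfrak M_m(\Gamma,k)\ge D/5$. The bound holds for workloads on which a product encoding has score one.

The graphs come from high-dimensional flag complexes without induced squares. Excluding squares keeps $\nu_1=1$. Each query not yet requested nevertheless has a conflicting alternative that fits the past requests equally well (Appendix F).

## 6 Related work and implications

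The closest work is Roll (2026), from which we take the model, the bipartite contrast region and the empirical learner. At depth two, that paper bounds the excess below through $\nu_2$ and above through $\operatorname{VC}(\mathcal M_2)$, without relating the two in general. Theorem 1 shows that these bounds always agree up to a constant. Our lower bound in Theorem 2 is Roll's Fano argument for paths, applied to an arbitrary packing. Roll also observes that non-stabilizer product states help on a triangle, but gives no learning law for non-bipartite graphs.

Depth one of Theorem 1 is classical. Balas and Yu (1989) and Alekseev (1991) count maximal independent sets through induced matchings, and our proof of part 1 adapts their vertex-by-vertex approach. The link between VC dimension and induced matchings appears in the theory of concept lattices (Albano and Chornomaz, 2017). It uses the fact that unions of neighborhoods form a union-closed family, and our domination lemma replaces this at larger depth. Brandstädt and Mosca (2017) characterize the chordal graphs with $\nu_k\le1$.

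Choosing a heavy set from samples is the "estimating the maximum" problem of Ben-David et al. (2019), for which no VC-like dimension works in general. The anticommutation inequalities of Appendix A are standard in entanglement detection (Tóth and Gühne, 2005). The chaining in Appendix D is a one-sided form of bracketing (van der Vaart and Wellner, 1996); the new ingredient is the cover by physical encodings. The complexes in Theorem 4 are due to Januszkiewicz and Świątkowski (2003, 2006). Constantinescu, Kahle and Varbaro (2017) use related complexes to obtain ideals with linear syzygies and large regularity.

Three questions remain open. We do not know whether the best bipartite learner can avoid the factor $\log(k+1)$ in the upper bound, although empirical maximization with arbitrary ties cannot (Appendix B.4). The bounds in Theorem 3 differ by a factor of order $k\log(dm)$. Finally, both non-bipartite constructions are allowed unbounded chromatic number, and the square-root law may survive when it is bounded.

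## Reproducibility statement

There are no experiments. Apart from textbook results in probability and VC theory, the proofs use Roll's bipartite region theorem, stated in Section 2, and the existence theorem stated in Appendix F.

## References

- A. Albano and B. Chornomaz. Why concept lattices are large: extremal theory for generators, concepts, and VC-dimension. *Int. J. General Systems* 46, 2017.
- V. E. Alekseev. On the number of maximal independent sets in graphs from hereditary classes. In *Combinatorial-Algebraic Methods in Discrete Optimization*, 1991 (in Russian).
- E. Balas and C. S. Yu. On graphs with polynomially solvable maximum-weight clique problem. *Networks* 19, 1989.
- S. Ben-David, P. Hrubeš, S. Moran, A. Shpilka and A. Yehudayoff. Learnability can be undecidable. *Nature Machine Intelligence* 1, 2019.
- A. Brandstädt and R. Mosca. On chordal-$k$-generalized split graphs. arXiv:1702.07914, 2017.
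- A. Constantinescu, T. Kahle and M. Varbaro. Linear syzygies, hyperbolic Coxeter groups and regularity. arXiv:1705.01802, 2017.
- T. Januszkiewicz and J. Świątkowski. Hyperbolic Coxeter groups of large dimension. *Comment. Math. Helv.* 78, 2003.
- T. Januszkiewicz and J. Świątkowski. Simplicial nonpositive curvature. *Publ. Math. IHÉS* 104, 2006.
- N. Roll. The sample complexity of quantum entanglement allocation. arXiv:2609.10141, 2026.
- G. Tóth and O. Gühne. Entanglement detection in the stabilizer formalism. *Phys. Rev. A* 72, 2005.
- A. van der Vaart and J. Wellner. *Weak Convergence and Empirical Processes*. Springer, 1996.

---

*Appendix guide.* Appendix A collects facts about the contrast region. Appendices B and C prove Theorems 1 and 2. Appendices D and E prove the two halves of Theorem 3, and Appendix F proves Theorem 4.

## A The contrast region of an arbitrary graph

The vectors $(\operatorname{Tr}K_i\rho)_{i\in V}$ with $\rho\in\mathcal S_k$ form a compact convex set $\mathcal E$. Conjugation by $Z_i$ flips coordinate $i$ alone, so $\mathcal E$ is invariant under sign changes. Every contrast vector therefore lies in $\mathcal E$. Conversely, the pair $(\rho,Z_V\rho Z_V)$, with $Z_V=\prod_iZ_i$, has contrasts $|\operatorname{Tr}K_i\rho|$. Hence $\mathcal C=\mathcal E\cap[0,1]^V$ is convex and downward closed.

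A *product point* is a vector $c_i=|\langle\psi|K_i|\psi\rangle|$, where $\psi$ is pure and product across blocks of size at most $k$. Product points lie in $\mathcal C$. Every point of $\mathcal C$ lies coordinatewise below a convex combination of them.

**Lemma 1 (Adding separated queries).** If $c\in\mathcal C$ and $F$ is feasible and separated from $\operatorname{supp}c$, then $c+\mathbf 1_F\in\mathcal C$.

*Proof.* Take $\rho\in\mathcal S_k$ with expectations $c$. For each $v\notin\operatorname{supp}c$, measure $Z_v$ and apply $K_v$ if the outcome is $-1$. This uses only single-qubit operations, so it preserves $\mathcal S_k$. It preserves $\langle K_i\rangle$ for $i\ne v$, because $K_i$ commutes with $Z_v$ and $K_v$. At the end, all qubits outside the support are in $|0\rangle$.

Now replace the qubits of $F$ by the graph state of $\Gamma[F]$. The result lies in $\mathcal S_k$. Queries in the support do not act on $F$, queries in $F$ have expectation one, and all others have expectation zero. ∎

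Fix a product point. Let $B(j)$ be the block containing $j$, and put $p_j=\langle K_j|_{B(j)}\rangle^2\ge c_j^2$. If $j\sim i$ and $B(j)\ne B(i)$, the restrictions of $K_i$ and $K_j$ to $B(j)$ anticommute. Their squared expectations then sum to at most one. Multiplying over blocks gives

$$
c_i^2\le p_i\prod_{B\ne B(i)}\Bigl(1-\max_{j\in B\cap N(i)}p_j\Bigr),\tag{1}
$$

where an empty maximum is zero. For an edge $ij$ between different blocks, it follows that

$$
c_i+c_j\le\sqrt{p_i(1-p_j)}+\sqrt{p_j(1-p_i)}\le1.\tag{2}
$$

Eq. (1) also gives $c_i^2\le\exp\bigl(-k^{-1}\sum_{j\in N(i)\setminus B(i)}c_j^2\bigr)$. Whenever $c_i>0$, we thus have

$$
\sum_{j\in N[i]}c_j^2\le k+2k\log(1/c_i).\tag{3}
$$

## B Proof of the bounds on maximal allocations

A feasible set $S$ *blocks* $v\notin S$ if $S\cup\{v\}$ is infeasible. Equivalently, the components of $S$ adjacent to $v$ have total size at least $k$.

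### B.1 Counting

Let $f(\nu)$ be the largest value of $|\mathcal M_k|$ over graphs with at most $d$ vertices and $\nu_k\le\nu$. Then $f(0)=1$.

Number the vertices, take $S\in\mathcal M_k$, and put $S_t=S\cap[t]$. Call $t$ *good* if $S_t$ is maximal feasible in $\Gamma[[t]]$. The last index is good. If $t$ is good, then $t\in S$ exactly when $S_{t-1}\cup\{t\}$ is feasible. Only one $S$ therefore has every index good.

For any other $S$, let $t-1$ be the last bad index. Then $t$ and $S_t$ determine $S$. Choose $v\in[t-1]\setminus S$ not blocked by $S_{t-1}$. Since $t$ is good, $S_t$ blocks $v$. The component $Q$ of $v$ in $S_t\cup\{v\}$ thus contains $t$ and has more than $k$ vertices.

From any vertex of $Q$, follow a path in $Q$ until it first meets $\{v,t\}$. This shows that $Q$ is covered by the component of $v$ in $S_{t-1}\cup\{v\}$ and the component of $t$ in $S_t$. Hence $|Q|\le2k$.

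The set $S_t\setminus Q$ is maximal feasible in the graph induced on $[t]\setminus N[Q]$. Indeed, any other vertex of that graph is blocked by components of $S_t$ adjacent to it, and these lie outside $Q$. That graph has $\nu_k\le\nu-1$, because it is separated from an obstruction in $Q$.

The pair $(v,Q)$ determines $t=\max Q$. Together with $S_t\setminus Q$, it determines $S$. Therefore

$$
f(\nu)\le1+d(d+1)^{2k-1}f(\nu-1)\le(d+1)^{2k}f(\nu-1).
$$

This proves part 1. Trying all pairs $(v,Q)$ recursively lists $\mathcal M_k$ in time $d^{O(k\nu)}$.

### B.2 A few components dominate the blocked vertices

**Lemma 2 (Domination).** Let $S$ be feasible, and let $Z$ be an independent set of vertices blocked by $S$. Some union $P$ of components of $S$ satisfies $|P|<2k\nu$ and $Z\subseteq N(P)$.

*Proof.* Maintain a set $Z'\subseteq Z$ and a union $R$ of components of $S$ that blocks all of $Z'$. Begin with $Z'=Z$ and $R=S$. While $Z'$ is nonempty, perform the following round, numbered $t$.

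1. Shrink $R$ to a minimal union of components that still blocks all of $Z'$.
2. Choose $z_t\in Z'$ whose adjacent components in $R$ have total size at most $2k-1$, and let $P_t$ be their union. Such a vertex exists: removing any one component, of size at most $k$, unblocks some vertex of $Z'$.
3. Remove $P_t$ from $R$ and $N(P_t)$ from $Z'$.

The remaining vertices of $Z'$ have no neighbor in $P_t$, so they stay blocked. The vertex $z_t$ is removed, so the process ends.

Each set $P_t\cup\{z_t\}$ is connected and has at least $k+1$ vertices. These sets are pairwise separated. For $s<t$, the vertex $z_s$ has no neighbor left in $R$ after round $s$, and hence none in $P_t$. The vertex $z_t$ survived round $s$, so it has no neighbor in $P_s$. The sets $P_s$ and $P_t$ consist of different components of $S$, and $z_s\not\sim z_t$.

There are consequently at most $\nu$ rounds. Take $P=\bigcup_tP_t$. ∎

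### B.3 The VC bound

Let the colors be $A$ and $A'$, and put $r=2k\nu$. At the cost of a factor two, it suffices to bound the size $n$ of a shattered set $X\subseteq A$. We may assume $n\ge40r$.

**Traces are small unions of neighborhoods.** For each $Z\subseteq X$, choose $S_Z\in\mathcal M_k$ with $X\setminus S_Z=Z$. Lemma 2 gives a union $P_Z$ of its components with $|P_Z|\le r$ and $Z\subseteq N(P_Z)$. A vertex of $S_Z$ adjacent to $P_Z$ belongs to $P_Z$, so

$$
Z=N(P_Z)\cap(X\setminus P_Z).\tag{4}
$$

Some set $E$ equals $P_Z\cap X$ for at least $2^n/\binom n{\le r}$ choices of $Z$. The binary entropy satisfies $H_2(1/40)+H_2(1/4)<1$, so this number exceeds $\binom n{\le n/4}$. By the Sauer–Shelah lemma, these sets $Z$ shatter some $X'\subseteq X$ with $|X'|>n/4$. They all avoid $E$, so $X'$ does too. Eq. (4) now gives the following property:

> (∗) Every subset of $X'$ equals $N(T)\cap X'$ for some $T\subseteq A'$ with $|T|\le r$.

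Applied to singletons, (∗) gives an induced matching of size $|X'|$. Thus $n\le4\nu_1$, which proves the second bound in part 2.

**The neighborhoods come from a small pool.** Extend $X'$ to a set $S_0$ that is maximal feasible within $X'\cup A'$. Apply Lemma 2 to $S_0$ and the blocked independent set $A'\setminus S_0$, obtaining $P_0$. Every vertex of $A'\setminus S_0$ has a neighbor in $P_0\cap X'$. Put $X''=X'\setminus P_0$, so that $n''=|X''|\ge n/4-r\ge n/5$.

Represent a set $Z\subseteq X''$ as in (∗). No vertex of $T$ has a neighbor in $P_0\cap X'$, so $T\subseteq S_0$. We may discard the vertices of $T$ with no neighbor in $X''$. Since $S_0$ is feasible and contains $X''$, each vertex of $X''$ has fewer than $k$ neighbors in $S_0$. All the sets $T$ therefore lie in one pool of at most $kn''$ vertices. Hence

$$
2^{n''}\le\binom{kn''}{\le r}\le\Bigl(\frac{ekn''}r\Bigr)^r.
$$

With $y=n''/r$, this reads $2^y\le eky$. It follows that $y\le C\log(k+1)$ and $n\le Ck\nu\log(k+1)$. ∎

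### B.4 The logarithm is necessary

For $k\ge3$, let $w\ge1$ be the largest integer with $w+2^w\le k$. Take disjoint $w$-sets $X_1,\dots,X_{k-1}$, with union $X$. For each $i$ and each $T\subseteq X_i$, add a vertex $b_{i,T}$ adjacent to $T$. Add a hub adjacent to every $b_{i,T}$. The graph is connected and bipartite. Deleting the hub leaves a feasible set, so $\nu_k=1$.

Given $Z\subseteq X$, select $X\setminus Z$, the hub, and the $k-1$ vertices $b_{i,Z\cap X_i}$. The selection consists of a $k$-vertex star and isolated vertices. Every omitted vertex is adjacent to the star, so the selection is maximal feasible. Thus $X$ is shattered. Taking $\nu$ disjoint copies proves part 3.

Now let $\pi$ be uniform on the copies of $X$, so the optimal score is one. Taking $Z$ to be the unrequested vertices gives an empirical maximizer in $\mathcal M_k$ with score at most $m/[\nu(k-1)w]$. Empirical maximization with arbitrary ties can therefore need order $k\nu\log(k+1)$ requests to reach score $1/2$.

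## C Proof of the bipartite law

**Upper bound.** On a bipartite graph, some member of $\mathcal M_k$ is optimal over all of $\mathcal C$. Let $\widehat\pi$ be the empirical request distribution. The standard VC deviation bound gives

$$
\mathbb E\sup_{S\in\mathcal M_k}|\widehat\pi(S)-\pi(S)|\le C\sqrt{\operatorname{VC}(\mathcal M_k)/m}.
$$

An empirical maximizer loses at most twice this amount of score, and never more than one. Apply Theorem 1.

**Lower bound.** Let $\Gamma$ be any graph, with separated obstructions $Q_1,\dots,Q_\nu$. Every allowed partition cuts an edge of each $Q_j$. By Eq. (2) and convexity,

$$
\sum_{i\in Q_j}(1-c_i)\ge1\qquad\text{for all }c\in\mathcal C.\tag{5}
$$

Put $q=k+1$ and $\theta=k^{-1}\min\{1,\sqrt{n_k/(8m)}\}$. Choose independent uniform vertices $U_j\in Q_j$. Give $U_j$ probability $(1-k\theta)/(\nu q)$ and each other vertex of $Q_j$ probability $(1+\theta)/(\nu q)$. By Lemma 1, an oracle can support every vertex of the obstructions except the $U_j$.

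Given the learner's output, Eq. (5) lets us draw $\widehat U_j\in Q_j$ so that each $i$ has probability at most $1-\widehat c_i$. The learner loses at least $\mathbb E\,\pi(\widehat U_j)$ on $Q_j$. Its expected score deficit relative to the oracle is thus at least $(\theta/\nu)\sum_j\Pr(\widehat U_j\ne U_j)$.

Reveal all hidden vertices except $U_j$. Each remaining workload has chi-squared divergence $k\theta^2/\nu$ from the one made uniform on $Q_j$. The sample therefore carries at most $mk\theta^2/\nu\le\frac18\log q$ nats about $U_j$.

If the error probability were at most $1/8$, Fano's inequality would give $\frac78\log q\le0.38+\frac18\log q$. This is false for $q\ge2$. The excess is therefore at least $D\theta/16$, and $16\sqrt8<46$. ∎

## D The cube-root upper bound

### D.1 Every product point is nearly dominated by a simple encoding

**Lemma 3 (One-sided cover).** For $0<\epsilon\le1/2$, there is a finite set $\mathcal N_\epsilon\subseteq\mathcal C$ with

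$$
\log|\mathcal N_\epsilon|\le Ck^4\nu\,\epsilon^{-2}\log^3(d/\epsilon)
$$

such that every product point $c$ has some $f\in\mathcal N_\epsilon$ with $f\ge c-2\epsilon$ coordinatewise.

*Proof.* Put $U=\{i:c_i\ge\epsilon\}$ and $L=k+2k\log(1/\epsilon)$. By Eq. (3), $\sum_{j\in N[i]}c_j^2\le L$ for every $i\in U$.

Let $Q$ be the union of a maximal family of separated obstructions in $U$. Put $W=U\cap N[Q]$ and $I=U\setminus W$. Maximality makes $I$ feasible. Also

$$
\sum_{j\in W}c_j^2\le(k+1)\nu L,\qquad |W|\le(k+1)\nu L\,\epsilon^{-2}.
$$

Call $v\in I$ *exposed* if $c_vc_j>\epsilon$ for some neighbor $j\in W$. The number of exposed vertices is at most

$$
\epsilon^{-2}\sum_{j\in W}c_j^2\sum_{v\sim j}c_v^2\le(k+1)\nu L^2\epsilon^{-2}.
$$

Let $E$ be the union of the components of $I$ that contain an exposed vertex. Then $|W\cup E|\le s:=2k(k+1)\nu L^2\epsilon^{-2}$.

Choose $M\in\mathcal M_k$ containing $I$. Let $b$ equal $c$ rounded down to a multiple of $\epsilon$ on $W\cup E$, and zero elsewhere. Define

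$$
R_u=E\cup\{j\in W:ub_j\ge\epsilon\},\qquad
f=\int_0^1\bigl(b\,\mathbf 1_{R_u}+\mathbf 1_{M\setminus N[R_u]}\bigr)\,du .
$$

Each integrand lies in $\mathcal C$ by downward closure and Lemma 1, so $f\in\mathcal C$. There are four kinds of coordinate.

- If $j\in W$, then $b_j\ge\epsilon$ and $f_j\ge b_j(1-\epsilon/b_j)\ge c_j-2\epsilon$.
- If $v\in E$, then $f_v\ge b_v\ge c_v-\epsilon$.
- If $v\in I\setminus E$, then $v$ has no neighbor in $E$ and is not exposed. For $u<c_v$, each neighbor $j\in W$ has $ub_j<c_vc_j\le\epsilon$. Thus $v\in M\setminus N[R_u]$ for these $u$, and $f_v\ge c_v$.
- If $v\notin U$, then $f_v\ge0>c_v-\epsilon$.

The vector $f$ is determined by $M$ and $(W,E,b)$. There are at most $(d+1)^{2k\nu}$ choices for the first, by Theorem 1, and at most $(1+2d/\epsilon)^s$ for the second. ∎

### D.2 Chaining

For fixed $g\in[-1,1]^V$ and $x>0$, with probability at least $1-2e^{-x}$,

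$$
(\widehat\pi-\pi)\cdot g\le2\sqrt{x\,(\widehat\pi\cdot|g|)/m}+6x/m.\tag{6}
$$

To see this, combine Bernstein's bound $\sqrt{2x(\pi\cdot|g|)/m}+4x/(3m)$ with the Chernoff bound $\pi\cdot|g|\le2\widehat\pi\cdot|g|+8x/m$. Each fails with probability at most $e^{-x}$.

Put $H=Ck^4\nu\log^3(dm)$ with $C$ large. We may assume $H<m$, since the claim is otherwise trivial. Set $\epsilon_t=2^{-t}$, and let $J$ be the least integer with $\epsilon_J\le(H/m)^{1/3}$. Then $\epsilon_J\ge1/(2m)$, so $\log|\mathcal N_{\epsilon_t}|\le H\epsilon_t^{-2}$ for $1\le t\le J$.

The learner finds a product point $c'$ maximizing $\widehat\pi\cdot c$ over $\mathcal C$. Let $f_t\in\mathcal N_{\epsilon_t}$ be given by Lemma 3 for $c'$, and put $f_0=0$. The learner returns $f_J$.

The negative part of $f_t-c'$ is at most $2\epsilon_t$. Because $f_t$ is itself attainable, $\widehat\pi\cdot(f_t-c')\le0$. Therefore

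$$
\widehat\pi\cdot|f_t-c'|\le4\epsilon_t,\qquad \widehat\pi\cdot|f_t-f_{t-1}|\le12\epsilon_t.
$$

Apply Eq. (6) with $x=3H\epsilon_t^{-2}$ to each of the at most $\exp(2H\epsilon_t^{-2})$ possible differences at level $t$. The total failure probability is at most $\sum_{t\ge1}2e^{-H4^t}\le1/m$. Outside this event,

$$
(\widehat\pi-\pi)\cdot f_J\le\sum_{t=1}^J\Bigl(12\sqrt{\frac H{m\epsilon_t}}+\frac{18H}{m\epsilon_t^2}\Bigr)\le C\Bigl(\frac Hm\Bigr)^{1/3}.
$$

Finally, $\widehat\pi\cdot f_J\ge\widehat\pi\cdot c'-2\epsilon_J$ and $\mathbb E\,\widehat\pi\cdot c'\ge\max_{c\in\mathcal C}\pi\cdot c$. The expected score deficit is at most $C(H/m)^{1/3}+1/m$, as required. ∎

## E The cube-root lower bound

Put $n=\lceil32(m/(k\nu))^{1/3}\rceil$. Take $\nu$ disjoint cliques, each with $2kn^2$ vertices called *centers*. Attach $2k$ private leaves to every center. Every obstruction contains a center, so $\nu_k=\nu$. The graph has $2k(2k+1)\nu n^2\le Ckm$ vertices.

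### E.1 Supporting a center costs its leaves

For a center $j$, let $\ell_j$ be the average of $1-c_v$ over its leaves. We claim that every $c\in\mathcal C$ and every set $R$ of centers satisfy

$$
\sum_{j\in R}c_j\le\sqrt{ek\nu|R|},\qquad \sum_{j\in R}c_j\le\Bigl(4ek\nu\sum_{j\in R}\ell_j\Bigr)^{1/2}.\tag{7}
$$

Both conditions are convex and survive lowering $c$, so it suffices to consider a product point.

Fix one clique. For each block $B$, let $s_B$ be the largest $p_j$ among the clique's centers in $B$. Put $s=\sum_Bs_B$ and $u_j=p_je^{2-s}$. The $u_j$ of this clique sum to at most $kse^{2-s}\le ek$.

More than $k$ leaves of a center $j$ lie outside $B(j)$. One of them, say $v$, has $1-c_v\le2\ell_j$. Eq. (1) gives

$$
c_j^2\le p_j(1-c_v^2)\prod_{B\ne B(j),B(v)}(1-s_B)\le u_j\min\{1,4\ell_j\}.
$$

Cauchy–Schwarz over all the cliques proves Eq. (7).

### E.2 The workloads and the oracle

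Pair the centers within each clique, giving $T=k\nu n^2$ pairs. Independently in each pair, declare one uniformly chosen center *loaded*. Put $\mu=16/n\le1/2$. Each center has probability $(1-\mu)/(2T)$. The leaves of each loaded center share probability $\mu/T$ equally, and the other leaves have probability zero. Then

$$
\pi\cdot c=\mu+\frac{1-\mu}{2T}\sum_{j\text{ center}}c_j-\frac\mu T\sum_{j\text{ loaded}}\ell_j.\tag{8}
$$

The oracle puts loaded centers in $|0\rangle$, their leaves in $|+\rangle$, and all other leaves in $|0\rangle$. It divides the unloaded centers of each clique into $n^2$ blocks of size $k$. On each such block $B$ it prepares

$$
\cos\alpha\,|G_B\rangle+\sin\alpha\,Z_B|G_B\rangle,\qquad \cos2\alpha=1/n,
$$

where $|G_B\rangle$ is the graph state of the clique $B$ and $Z_B=\prod_{j\in B}Z_j$.

This state has $\langle X_jZ_{B\setminus j}\rangle=1/n$ and $|\langle Z_B\rangle|=\sqrt{1-n^{-2}}$. Every unloaded center therefore has contrast

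$$
n^{-1}(1-n^{-2})^{(n^2-1)/2}\ge e^{-1/2}/n .
$$

Loaded centers have $\ell_j=0$. The optimal score is thus at least $\mu+\frac{1-\mu}{2n}e^{-1/2}$.

### E.3 The learner

Let $R$ be the set of centers in pairs from which a leaf was requested, so that $\mathbb E|R|\le2m\mu$. Given the sample and the learner's randomness, each center outside $R$ is loaded with probability $1/2$. For the learner's output, put $\ell=\sum_{j\notin R}\ell_j$. By Eqs. (7) and (8), its conditional expected score is at most

$$
\mu+\frac{1-\mu}{2T}\Bigl(\sqrt{ek\nu|R|}+\sqrt{4ek\nu\ell}-\mu\ell\Bigr).
$$

The last two terms in parentheses sum to at most $ek\nu/\mu$. Jensen's inequality and $n^3\ge32^3m/(k\nu)$ now bound the expected score by

$$
\mu+\frac{1-\mu}{2n}\Bigl(\frac{\sqrt e}{32}+\frac e{16}\Bigr).
$$

Since $e^{-1/2}-\sqrt e/32-e/16>1/3$, the excess is at least $D/(24n)$. The bound $n\le33(m/(k\nu))^{1/3}$ completes the proof. ∎

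## F Graphs with one obstruction and no uniform rate

We use the following theorem of Januszkiewicz and Świątkowski (2006, Section 19; see also their 2003 paper).

> For every $n\ge2$, there is a nonempty finite simplicial complex with the following properties. Every facet has $n$ vertices. Every face with $n-1$ vertices lies in exactly two facets. Every clique of the 1-skeleton is a face. The 1-skeleton has no induced four-cycle.

Take $n=20m$, and let $\Gamma_0$ be the complement of the 1-skeleton. Two separated edges of $\Gamma_0$ would give an induced four-cycle in the 1-skeleton, so there are none.

Form $\Gamma$ by replacing each vertex of $\Gamma_0$ with $10k$ mutually nonadjacent copies and each edge with a complete bipartite graph. Copies of one vertex have the same neighbors, so two separated edges cannot use two of them. Hence $\nu_1(\Gamma)\le1$.

For a facet $F$ and $v\in F$, let $F'=(F\setminus\{v\})\cup\{v'\}$ be the other facet containing $F\setminus\{v\}$. The map $(F,v)\mapsto(F',v')$ is an involution. The pair $vv'$ is an edge of $\Gamma_0$, since otherwise $F\cup\{v'\}$ would be a face with $n+1$ vertices. In particular, $\Gamma$ contains an obstruction, and $\nu_k=\nu_1=1$.

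Let $\bar c_v$ be the average contrast over the copies of $v$. Under any allowed partition, a random copy of $v$ and a random copy of $v'$ share a block with probability at most $1/10$. By Eq. (2) and convexity,

$$
\bar c_v+\bar c_{v'}\le11/10\qquad\text{for all }c\in\mathcal C.\tag{9}
$$

Choose a uniform facet $F$, and let $\pi$ be uniform on the copies of its vertices. These copies form an independent set, so a product encoding has score one. For a uniform $v\in F$, chosen independently of the requests, the learner's expected score is $\mathbb E\,\bar c_v$.

A copy of $v$ is requested with probability at most $m/n=1/20$, and this probability does not depend on $(F,v)$. Conditional on no such request, the sample is uniform on the copies of $F\setminus\{v\}=F'\setminus\{v'\}$. The learner's output then has the same distribution for $(F,v)$ as for $(F',v')$.

Averaging Eq. (9) over the involution bounds the conditional mean of $\bar c_v$ by $11/20$. The expected score is therefore at most $11/20+1/20=3/5$, and the excess is at least $D/5$. ∎
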